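# Feature Stein Discrepancies of Order Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature Stein discrepancy (ΦSD) scores a sample by the $L^r$ norm of an averaged Stein feature, where $r\ge1$. With bounded, translation-invariant features, every such discrepancy can be driven to zero by samples that escape from a heavy-tailed target. We ask what happens when $r<1$, and we find that this obstruction can disappear with no change to the features or the Stein operator. For Student $t$ and stretched exponential targets on $\mathbb R^D$, the ΦSD detects non-convergence if and only if $r\le1-1/D$. For Matérn features and any smooth target with bounded score, we prove that detection at order $r$ is equivalent to an isoperimetric inequality in which volume is weighted by the target density $p$ and perimeter by $p^r$. These guarantees carry over to an importance sampling approximation. At order $1-1/D$ it needs $N^{1/D}$ random features for a sample of size $N$, with no moment assumption on the sample.

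## 1 Introduction

Stein discrepancies were introduced by Gorham and Mackey [9] to compare a sample with a target distribution that is known only up to normalization. To serve as a diagnostic, a discrepancy must *detect non-convergence*: it should tend to zero only if the sample converges to the target. This property is established for kernel Stein discrepancies (KSDs) with suitable kernels and dissipative targets [2, 10, 16]. Heavy tails are a known obstacle. When the score is bounded, KSDs whose kernels vanish at infinity fail to detect non-convergence [10, Thm. 10]. The existing remedies make the kernel or the Stein operator grow fast enough to offset the decay of the score [2, 11, 13].

Huggins and Mackey [12] defined *feature Stein discrepancies* (ΦSDs), which have a parameter that KSDs lack: the order $r\ge1$ of an $L^r$ norm. They observed that lowering $r$ makes the discrepancy cheaper to estimate. Their formula and their estimator both remain meaningful for $r<1$, but such orders do not seem to have been studied.

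We show that orders below one detect non-convergence for targets that no bounded Stein set can handle.

1. For regular heavy tails, the sharp threshold is $r=1-1/D$, and the endpoint is included (Theorem 3.2). This covers the feature function recommended in [12].
2. For Matérn features and smooth targets with bounded score, we characterize detection at each $r\le1$ by an isoperimetric inequality (Theorem 3.4). No drift condition is needed. The smoothness hypothesis cannot be weakened to a Lipschitz score (Proposition 3.6).
3. An explicit proposal transfers these guarantees to an approximation with $N^{1-r}$ random features. At the critical order, this exponent is sharp for that proposal (Theorem 4.2).

**Notation.** We write $|x|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, $B(x,R)$ for an open ball, and $\Box_k=k+[0,1)^D$ for $k\in\mathbb Z^D$. Let $\mu(f)=\int f\,d\mu$, $\hat f(\omega)=\int e^{-i\omega\cdot x}f(x)\,dx$, and $\|f\|_r=(\int|f|^r)^{1/r}$ for every $r>0$. Weak convergence is denoted by $\Rightarrow$. Constants $C$ may change from line to line. They depend on the dimension, order, features and target, but never on the measure being assessed.

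## 2 Feature Stein discrepancies of every order

Throughout, the target $P$ has a positive $C^1$ density $p$ on $\mathbb R^D$ whose score $b=\nabla\log p$ is $L$-Lipschitz. We assess probability measures $\mu$ with $\mu(|b|)<\infty$. These include every sample $Q_N=\frac1N\sum_{n=1}^N\delta_{x_n}$.

The Langevin Stein operator is $\mathcal Tg=\sum_d\mathcal T_dg_d$, where $\mathcal T_df=p^{-1}\partial_d(pf)$. A *Stein set* $\mathcal G$ of $C^1$ vector fields defines the discrepancy $\sup_{g\in\mathcal G}|\mu(\mathcal Tg)|$. We use untilted, translation-invariant features $\Phi(x,z)=F(x-z)$.

**Assumption A.** $F\in C^1$ is an even, positive probability density, $\hat F$ has no zeros, $\nabla\log F$ is bounded, and $F(x)\le C\langle x\rangle^{-\kappa}$ for some $\kappa>\max(D+1,D/r)$.

Define the smoothed density $q=F*\mu$ and the *witness function* $h$, with coordinates $h_d(z)=\mu(\mathcal T_d\Phi(\cdot,z))$. Explicitly,
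$$h=F*(b\mu)-\nabla q. \tag{1}$$
For any $r>0$, and for $Z_1,\dots,Z_M$ drawn independently from a positive density $\nu$, set
$$\Phi\mathrm{SD}_r^2(\mu)=\sum_{d=1}^D\|h_d\|_r^2,\qquad \mathrm R\Phi\mathrm{SD}_{r,\nu,M}^2(\mu)=\sum_{d=1}^D\Big(\frac1M\sum_{m=1}^M\frac{|h_d(Z_m)|^r}{\nu(Z_m)}\Big)^{2/r}.$$
Up to constant factors, $\Phi\mathrm{SD}_r(\mu)$ equals $\|h\|_r$. We say that $\Phi\mathrm{SD}_r$ *detects non-convergence* if $\Phi\mathrm{SD}_r(\mu_n)\to0$ implies $\mu_n\Rightarrow P$.

For $r\ge1$ these are the definitions of [12], and $\Phi\mathrm{SD}_r$ is a Stein discrepancy with a uniformly bounded Stein set. For $r<1$, $\|\cdot\|_r$ is only a quasi-norm, and Hölder's inequality gives instead
$$\|h_d\|_r=\inf\Big\{\int w|h_d| : w>0,\ \|1/w\|_{r/(1-r)}\le1\Big\}.$$
So an order below one takes the smallest value over a family of tilted order-one discrepancies. The user does not have to choose a center or a growth rate for the tilt.

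**Special cases.** Assumption A holds for the following features.

- *Inverse multiquadric (IMQ):* $F\propto(c^2+|x|^2)^{-\kappa/2}$, with $\kappa$ as above. The "L1 IMQ" feature of [12] has $\kappa>2D$, so it qualifies for every $r\ge1/2$.
- *Hyperbolic secant:* $F\propto\prod_d\operatorname{sech}(ax_d)$, for every $r$.
- *Matérn:* $\hat F=(1+|\omega|^2/a^2)^{-\ell}$ with an integer $\ell\ge D/2+1$, for every $r$. Here $F\propto|x|^{\upsilon}K_\upsilon(a|x|)$ with $\upsilon=\ell-D/2$, so $|\nabla\log F|=aK_{\upsilon-1}(a|x|)/K_\upsilon(a|x|)\le a$.

## 3 Selecting an order

We first record the limits of the orders $r\ge1$. We then treat regular heavy tails and general bounded scores, and we close with examples.

### 3.1 Orders of at least one

We say that $P$ satisfies a *Poincaré inequality* if $\operatorname{Var}_P(f)\le CP(|\nabla f|^2)$ for all smooth bounded $f$. The following baseline is derived from classical inequalities in Appendix B.

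**Proposition 3.1** (Limits of bounded Stein sets). *Suppose Assumption A holds.*

*(a) For $r>1$, $\Phi\mathrm{SD}_r$ detects non-convergence if and only if $\int(1+|b(x)|)^{-r/(r-1)}dx<\infty$.*

*(b) If $P$ satisfies a Poincaré inequality and $r\le1$, then $\Phi\mathrm{SD}_r$ detects non-convergence.*

*(c) If $P$ satisfies no Poincaré inequality, then $\Phi\mathrm{SD}_1$ fails to detect non-convergence, as does every Stein discrepancy with a uniformly bounded Stein set.*

A Poincaré inequality forces exponentially decaying tails, so (c) applies to every heavy-tailed target. By (b), lowering the order below one loses none of the targets covered at order one.

### 3.2 Regular heavy tails

The next assumption says that the score points inward and varies slowly.

**Assumption B.** The score is bounded, and there are $c,\eta,R_0>0$ such that, for $|z|\ge R_0$ and $|x-z|\le\eta|z|$,
$$b(z)\cdot z+D\le-2c\,|z|\,|b(z)|\qquad\text{and}\qquad|b(x)-b(z)|\le c\,|b(z)|.$$

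**Example 3.1** (Student $t$ and stretched exponential targets). A multivariate $t$ distribution with any location, any scale matrix and $\mathrm{df}>0$ degrees of freedom has $b(z)\cdot z\to-(D+\mathrm{df})$ and $|b(z)|\asymp1/|z|$. For $p\propto e^{-\langle x\rangle^\alpha}$ with $0<\alpha\le1$, we have $b(z)\cdot z=-|z||b(z)|\to-\infty$. In both cases $|\nabla b(z)|=O(|b(z)|/|z|)$. Assumption B follows by choosing first $c$ and then $\eta$ small.

Our first main result is proved in Appendix C.

**Theorem 3.2** (The critical order is $1-1/D$). *Suppose Assumption A holds.*

*(a) If Assumption B holds and $0<r\le1-1/D$, then $\Phi\mathrm{SD}_r$ detects non-convergence.*

*(b) If $b(x)\to0$ as $|x|\to\infty$ and $r>1-1/D$, then some sequence of samples escapes to infinity while its $\Phi\mathrm{SD}_r$ tends to zero.*

To see where the threshold comes from, restrict $P$ to a distant ball of radius $n$ and renormalize. The witness then has size $n^{-D}$ on a shell of volume $n^{D-1}$, so $\int|h|^r$ is about $n^{D-1-Dr}$. Part (a) says that no other way of escaping does better.

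The proof of (a) starts from the bound $|h|\le Cq$, which gives $q^{r-1}|h|\le C|h|^r$. Since $h\approx bq-\nabla q$, the left side is essentially $|rb\,q^r-\nabla q^r|/r$. This is the Stein residual of $q^r$ with respect to the tempered density $p^r$. The order-$r$ discrepancy therefore controls an $L^1$ norm of this residual, and $L^1$ Sobolev inequalities become available.

### 3.3 An exact criterion

For $S\subseteq\mathbb Z^D$, let $\partial S$ be the set of points of $S$ that have a nearest neighbor outside $S$. Write $p(S)=\sum_{k\in S}p(k)$, which is finite when $b$ is bounded.

**Definition 3.3** ($r$-isoperimetry). A target with bounded score is *$r$-isoperimetric* if there is a constant $C$ such that
$$p(S)\le C\Big(\sum_{k\in\partial S}p(k)^r\Big)^{1/r}\qquad\text{for all }S\subseteq\mathbb Z^D\setminus\{0\}. \tag{2}$$

For $r=1$ this is a discrete Cheeger inequality. It becomes weaker as $r$ decreases.

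**Assumption C.** $F$ is a Matérn feature with exponent $\ell$ and any bandwidth. The function $\log p$ is $C^{2\ell}$, and its derivatives of orders $1,\dots,2\ell$ are bounded.

Our second main result and its corollary are proved in Appendix D.

**Theorem 3.4** (Detection is equivalent to isoperimetry). *Let $0<r\le1$.*

*(a) Suppose Assumption A holds and $b$ is bounded. If $\Phi\mathrm{SD}_r$ detects non-convergence, then $P$ is $r$-isoperimetric.*

*(b) Suppose Assumption C holds. If $P$ is $r$-isoperimetric, then $\Phi\mathrm{SD}_r$ detects non-convergence. Moreover, for all $\mu$ and all $R\ge0$,*
$$\mu\big(|x|>R+2\sqrt D\big)\le C\big[P(|x|>R)+\Phi\mathrm{SD}_r(\mu)\big]. \tag{3}$$

**Corollary 3.5** (Stability). *Let $r\le1$. Among targets with bounded score, $r$-isoperimetry is preserved by finite mixtures, by products, and by reweighting with a function bounded away from $0$ and $\infty$. If $D\ge2$, every target satisfying Assumption B is $(1-1/D)$-isoperimetric.*

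At order one a Lipschitz score is all the regularity required. The next result, proved in Appendix E, shows that smaller orders need more.

**Proposition 3.6** (A Lipschitz score is not enough). *Let $r<1$ and suppose Assumption A holds. Suppose also that $F\in C^J$ for an integer $J>1+D(1-r)/r$, with all derivatives up to order $J$ being $O(\langle x\rangle^{-\kappa})$. Then $\Phi\mathrm{SD}_r$ fails to detect non-convergence for some target that has a bounded Lipschitz score and a density within constant factors of a Student $t$ density.*

Matérn features with $2\ell>D+J$ meet these hypotheses. For $r\le1-1/D$, the target produced is $r$-isoperimetric by Corollary 3.5.

### 3.4 Example targets

**Example 3.2** (All orders for radial tails). Let $D\ge2$ and suppose Assumption A holds. Log-concave targets satisfy a Poincaré inequality [1]. Proposition 3.1 and Theorem 3.2 therefore give the complete picture:

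| Target | $\Phi\mathrm{SD}_r$ detects non-convergence exactly when |
|---|---|
| $p\propto e^{-\langle x\rangle^\alpha}$, $1<\alpha\le2$ | $r<D/(D+1-\alpha)$ |
| $p\propto e^{-\langle x\rangle}$ | $r\le1$ |
| $p\propto e^{-\langle x\rangle^\alpha}$, $0<\alpha<1$ | $r\le1-1/D$ |
| Student $t$, any $\mathrm{df}>0$ | $r\le1-1/D$ |

The critical order decreases continuously to $1$ as the tails become exponential. It then jumps to $1-1/D$ and stays there. The single order $1-1/D$ serves every row.

**Example 3.3** (Heavy tails with infinitely many modes). Let $D\ge2$ and $p\propto\langle x\rangle^{-D-\mathrm{df}}\exp(\sum_d\cos x_d)$. This target has no Poincaré inequality, and its score vanishes at arbitrarily distant points. By Corollary 3.5 and Theorem 3.4, the Matérn ΦSD of order $1-1/D$ still detects non-convergence. The same holds for every finite mixture of multivariate $t$ distributions. Order $1/2$ also covers products of such targets, provided each factor has dimension at least two.

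## 4 Assessing samples with random features

A useful discrepancy must also vanish on good samples and be cheap to estimate. Both results of this section are proved in Appendix F.

**Proposition 4.1** (Detecting convergence). *Suppose Assumption A holds, $r\le1$, $b$ is bounded, and $\int p^r<\infty$. If $(x_n)$ is stationary and ergodic with marginal $P$, then $\Phi\mathrm{SD}_r(Q_N)\to0$ in probability. If the $x_n$ are independent and $\int p^{r/2}<\infty$, then $\Phi\mathrm{SD}_r(Q_N)=O_P(N^{-1/2})$.*

For a Student $t$ target and $r=1-1/D$, the condition $\int p^r<\infty$ reads $\mathrm{df}>D/(D-1)$.

We temper the data-dependent proposal of [12, Sec. 3.2] and take
$$\nu_N(z)\propto\sum_{n=1}^N(1+|b(x_n)|)^rF(x_n-z)^r.$$
For IMQ features this is a mixture of multivariate $t$ distributions, so it is easy to sample.

**Theorem 4.2** ($N^{1-r}$ features suffice). *Suppose Assumption A holds and $r\le1$. For an arbitrary sample, write $\Delta=\Phi\mathrm{SD}_r(Q_N)$ and $\hat\Delta=\mathrm R\Phi\mathrm{SD}_{r,\nu_N,M}(Q_N)$.*

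*(a) Let $\epsilon,\delta\in(0,1)$. If $M\ge CN^{1-r}(1+\Delta^{-r})\epsilon^{-2}\log(2D/\delta)$, then $|\hat\Delta-\Delta|\le\epsilon\Delta$ with probability at least $1-\delta$.*

*(b) Along any sequence of samples with $M\ge N^{1-r}$, we have $\hat\Delta\to0$ in probability if and only if $\Delta\to0$.*

*(c) Let $D\ge2$ and $r=1-1/D$, let $F$ be a hyperbolic secant feature, and suppose $b\to0$ at infinity. For each $\gamma\in[0,1/D)$, some sequence of samples escapes to infinity while $\hat\Delta\to0$ in probability with $M=\lceil N^\gamma\rceil$.*

For a concrete instance with $D\ge2$, take the L1 IMQ feature of [12], $r=1-1/D$ and $M=\lceil N^{1/D}\rceil$. The resulting statistic costs $O(DN^{1+1/D})$ feature evaluations. It detects non-convergence for every target that satisfies a Poincaré inequality or Assumption B.

## 5 Discussion and related work

The order of a ΦSD determines which targets it can handle, and orders below one reach targets beyond every bounded Stein set.

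The closest work is [12], which proves detection for distantly dissipative targets by bounding a convergence-determining KSD by a ΦSD. Gorham and Mackey [10] traced the failures of KSDs to mass escaping to infinity. The counterexamples behind Proposition 3.1 and Theorem 3.2(b) follow that idea. Barp et al. [2] showed that standard KSDs control tight sequences for very general targets, and our Lemma A.2 follows their use of the distribution $b\mu-\nabla\mu$. For heavy tails they recommend growing kernels, while [11, 13] use diffusion Stein operators. Scetbon and Varoquaux [18] studied $L^r$ feature distances with $r\ge1$ for two-sample testing.

Several of our tools are classical. Integrating against a radial vector field is the Lyapunov method for Cheeger inequalities [1, 4], and weighted inequalities for heavy tails appear in [3, 4]. The passage from isoperimetry to a Sobolev inequality is due to Federer and Fleming [7] and Maz'ya [17]. Lemma D.1 adapts the $L^r$ mean value inequality for harmonic functions [8]. At $r=1-1/D$, condition (2) is a lattice version of the isoperimetric inequality for the conformal metric $p^{2/D}dx^2$, of the kind studied by David and Semmes [5]. To our knowledge, the use of orders below one and their equivalence with (2) are new.

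Our results have limits. In dimension one, Theorem 3.2(b) shows that no order helps with a vanishing score. Proposition 4.1 does not cover Cauchy targets at the orders that detect non-convergence. We prove that (2) is sufficient only for Matérn features. We have not tracked how constants depend on dimension, and we report no experiments.

# Appendix

## A Technical lemmas

Assumption A is in force throughout the appendix. For $r\le1$ we repeatedly use $(\sum t_i)^r\le\sum t_i^r$ for $t_i\ge0$.

**Lemma A.1.** *Let $\Lambda=1+\mu(|b|)$ and $W=\langle\cdot\rangle^{-\kappa}$.*

*(i) $|h|\le CF*((1+|b|)\mu)$, and $|h-bq|\le\Gamma*\mu$ for $\Gamma=C\langle\cdot\rangle F\in L^1\cap L^\infty$.*

*(ii) If $r\le1$, then $\|h\|_1\le C\Lambda^{1-r}\|h\|_r^r$ and $\Lambda^r\le C(1+\|h\|_r^r)$. In particular, $\Phi\mathrm{SD}_r(\mu_n)\to0$ implies $\Phi\mathrm{SD}_1(\mu_n)\to0$.*

*(iii) If $r\le1$ and $\sigma$ is a positive measure, then $\int(W*\sigma)^r\le C\sum_k\sigma(\Box_k)^r$.*

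*Proof.* Part (i) follows from (1), $|\nabla F|\le CF$ and $|b(x)-b(z)|\le L|x-z|$. It gives $\|h\|_\infty\le C\Lambda$, and hence the first bound in (ii). Next, $\int|b|q\ge\mu(|b|)-L\int|x|F$, so (i) yields
$$\Lambda\le C+\|h\|_1\le C+C\Lambda^{1-r}\|h\|_r^r.$$
Dividing by $\Lambda^{1-r}\ge1$ proves the second bound. Part (iii) follows from $W*\sigma\le C\sum_k\sigma(\Box_k)W(\cdot-k)$ and $\kappa r>D$. ∎

Wiener's lemma [14, Ch. VIII, §6] states that if $F,G\in L^1$, $\hat G$ has compact support, and $\hat F$ has no zeros, then $G=K*F$ for some $K\in L^1$. For a Schwartz function $G$ of this kind,
$$G*(b\mu)-\nabla G*\mu=K*h. \tag{4}$$

**Lemma A.2.** *If $\Phi\mathrm{SD}_r(\mu_n)\to0$, then every vague limit point of $(\mu_n)$ equals $\theta P$ for some $\theta\in[0,1]$. Hence $\mu_n\Rightarrow P$ if every such $\theta$ is $1$, and in particular if $(\mu_n)$ is tight.*

*Proof.* By Lemma A.1(ii) we may assume $r\ge1$. Pass to a subsequence with vague limit $\mu$. Evaluated at $\mu_n$, the right side of (4) tends to zero in $L^r$. The left side converges pointwise, because its integrand is continuous and vanishes at infinity. Hence $G*(b\mu-\nabla\mu)=0$.

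Taking $\hat G=1$ on larger and larger balls shows that the tempered distribution $b\mu-\nabla\mu$ vanishes. Testing it against $\varphi/p$ with $\varphi\in C_c^\infty$ gives $\int\nabla\varphi\;p^{-1}d\mu=0$. So $p^{-1}\mu$ is a multiple of Lebesgue measure. ∎

We also note that if $\mu=uP/P(u)$ with $u\in C^1$ and $up\in W^{1,1}$, then integration by parts gives
$$h=-F*(p\nabla u)/P(u). \tag{5}$$

## B Proof of Proposition 3.1: Limits of bounded Stein sets

**(a)** Let $s=r/(r-1)$, and suppose first that $(1+|b|)^{-1}\in L^s$. If $\|h\|_r\le1$, Lemma A.1(i) gives $\|(1+|b|)q\|_r\le C$. By Hölder's inequality,
$$\int_{|z|>R}q\le C\big\|(1+|b|)^{-1}1_{|z|>R}\big\|_s .$$
So $\Phi\mathrm{SD}_r(\mu_n)\to0$ makes $(F*\mu_n)$ tight, and therefore $(\mu_n)$ tight. Lemma A.2 applies.

Otherwise $Z_R=\int_{B(0,R)}(1+|b|)^{-s}\to\infty$. The densities $u_R=Z_R^{-1}(1+|b|)^{-s}1_{B(0,R)}$ tend to zero uniformly, so they do not converge to $P$. By Young's inequality and $(s-1)r=s$, their witnesses satisfy
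$$\|h\|_r\le C\|(1+|b|)u_R\|_r=CZ_R^{1/r-1}\to0.$$

**(b)** By Lemma A.1(ii) it suffices to treat $r=1$. We use the Buser–Ledoux theorem [15], in the form given in [6, Thm. 1.1]: if $-\log p+L|x|^2/2$ is convex and $P$ satisfies a Poincaré inequality, then $P$ has a positive Cheeger constant. By the coarea formula, this means
$$P(|u-P(u)|)\le C_PP(|\nabla u|)\qquad\text{for }u\in C^1\cap L^1(P).$$

Given $\epsilon>0$, choose a Schwartz probability density $G$ with $\hat G$ compactly supported and $\int|x|G\le\epsilon$. Let $u=(G*\mu)/p$. By (4) and the Lipschitz property of $b$,
$$P(|\nabla u|)=\|b\,(G*\mu)-\nabla G*\mu\|_1\le\|K\|_1\|h\|_1+L\epsilon.$$
The bounded Lipschitz distance from $\mu$ to $P$ is thus at most $\epsilon+C_P(\|K\|_1\|h\|_1+L\epsilon)$. Let $\|h\|_1\to0$ and then $\epsilon\to0$.

**(c)** Suppose that $P(f^2)\le CP(|\nabla f|^2)$ for all $f\in C_c^\infty$ vanishing on $B(0,1)$. Cutting off at infinity extends this to bounded smooth $f$ vanishing on $B(0,1)$. Now take any bounded smooth $f$, with average $\bar f$ over $B(0,2)$. Apply the inequality to $(1-\chi)(f-\bar f)$, where $\chi\in C_c^\infty(B(0,2))$ equals $1$ on $B(0,1)$. Combined with the Poincaré inequality on $B(0,2)$, this gives a Poincaré inequality for $P$.

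So if $P$ has none, there are $f_n\in C_c^\infty$ vanishing on $B(0,1)$ with $P(f_n^2)=1$ and $P(|\nabla f_n|^2)\to0$. The measures $\mu_n=f_n^2P$ do not converge to $P$, while $P(|\nabla f_n^2|)\to0$ by Cauchy–Schwarz. The claims follow from (5) and from $\mu_n(\mathcal Tg)=-P(g\cdot\nabla f_n^2)$. ∎

## C Proof of Theorem 3.2: The critical order

**(a)** Put $\rho=1-1/D$, and note that $\kappa\rho\ge\kappa r>D$. Since $b$ is bounded, $|h|\le Cq\le C$. Hence $\|h\|_\rho^\rho\le C\|h\|_r^r$, and it suffices to treat the order $\rho$.

*Tempering.* For $|z|\ge R_0$, write $h=bq-\nabla q+e_1+e_2$. Here $e_1(z)$ and $e_2(z)$ are the $\mu$-integrals of $(b(x)-b(z))F(x-z)$ over $|x-z|\le\eta|z|$ and over its complement, respectively. Assumptions A and B give
$$|e_1|\le c|b|q,\qquad|e_2(z)|\le C\min\big(q(z),|z|^{-\kappa}\big).$$
Let $w=q^\rho$, so that $\rho bw-\nabla w=\rho q^{\rho-1}(h-e_1-e_2)$. If $0\le t\le Cq$, then $q^{\rho-1}t\le Ct^\rho$. Applying this to $|h|$ and $|e_2|$ gives
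$$|\rho bw-\nabla w|\le c\rho|b|w+C|h|^\rho+C|z|^{-\kappa\rho}. \tag{6}$$

*Localizing.* Fix $R\ge R_0$ and $R'>2R$. Take a smooth $\chi$ with values in $[0,1]$ that is supported in $\{R\le|z|\le2R'\}$, equals $1$ on $\{2R\le|z|\le R'\}$, and satisfies $|\nabla\chi|\le C/|z|$. Let $A_t=\int_{t\le|z|\le2t}q$. The integral $\int_{t\le|z|\le2t}|z|^{-D}$ does not depend on $t$, so Hölder's inequality with exponents $1/\rho$ and $D$ gives
$$\int w|\nabla\chi|\le C(A_R^\rho+A_{R'}^\rho).$$
For $v=\chi w$, inequality (6) now yields
$$I:=\int|\rho bv-\nabla v|\le c\rho\int|b|v+C\mathcal E,\qquad\mathcal E:=\|h\|_\rho^\rho+R^{D-\kappa\rho}+A_R^\rho+A_{R'}^\rho. \tag{7}$$

*Using the drift.* Pair $\rho bv-\nabla v$ with the unit vector field $-z/|z|$ and integrate by parts. Since $\operatorname{div}(z/|z|)=(D-1)/|z|$ and $D-1=\rho D$,
$$I\ge-\rho\int v\,\frac{b\cdot z+D}{|z|}\ge2c\rho\int|b|v.$$
Together with (7), this gives $\int|b|v\le C\mathcal E$ and $I\le C\mathcal E$. Hence $\|\nabla v\|_1\le C\mathcal E$. Apply the Gagliardo–Nirenberg inequality $\|v\|_{1/\rho}\le C\|\nabla v\|_1$, and let $R'\to\infty$ so that $A_{R'}\to0$. We obtain
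$$\Big(\int_{|z|\ge2R}q\Big)^\rho\le C\big(\|h\|_\rho^\rho+R^{D-\kappa\rho}+A_R^\rho\big), \tag{8}$$
with $C$ independent of $R$ and $\mu$.

*Conclusion.* Suppose $\Phi\mathrm{SD}_\rho(\mu_n)\to0$. By Lemma A.2, any vaguely convergent subsequence has a limit $\theta P$. Along it, $F*\mu_n\to\theta F*p$ pointwise and boundedly. Passing to the limit in (8) gives
$$(1-\theta)^\rho\le CR^{D-\kappa\rho}+C\Big(\int_{|z|\ge R}F*p\Big)^\rho.$$
Letting $R\to\infty$ shows that $\theta=1$.

**(b)** Choose $y_n$ with $|y_n|\ge n^2$ and $|b|\le1/n$ on $B(y_n,n+1)$. On that ball $p$ varies by a bounded factor. Let $u_n$ be a smooth cutoff that equals $1$ on $B(y_n,n)$, vanishes outside $B(y_n,n+1)$, and has $|\nabla u_n|\le2$. Put $\mu_n=u_nP/P(u_n)$.

The function $p|\nabla u_n|/P(u_n)$ is at most $Cn^{-D}$ and is supported on $O(n^{D-1})$ unit cubes. Apply (5), with Lemma A.1(iii) if $r\le1$ and Young's inequality if $r>1$. This gives $\|h\|_r^r\le Cn^{D-1-Dr}\to0$.

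Finally, approximate each $\mu_n$ weakly by samples inside its compact support. Their witnesses converge pointwise and are dominated by a multiple of $W\in L^r$. So $\mu_n$ can be replaced by a sample whose discrepancy differs by at most $1/n$. ∎

## D Proof of Theorem 3.4: Detection is equivalent to isoperimetry

Let $b_\infty=\sup|b|$, so that $p(x)/p(y)\le e^{b_\infty|x-y|}$.

### D.1 Necessity

Take a smooth $\chi\ge0$ supported in $[-2/3,2/3]^D$ with $\sum_k\chi(\cdot-k)=1$. For a nonempty $S\subseteq\mathbb Z^D\setminus\{0\}$, put $u=\sum_{k\in S}\chi(\cdot-k)$ and $\mu_S=uP/P(u)$. Then $P(u)\ge p(S)/C$, and $\mu_S$ gives no mass to $(-1/3,1/3)^D$.

The lattice points $k$ with $\|x-k\|_\infty<1$ form a connected box. If $\nabla u(x)\ne0$, this box meets both $S$ and its complement, so it meets $\partial S$. Hence
$$p(x)|\nabla u(x)|\le C\sum_{k\in\partial S}p(k)\,1\{\|x-k\|_\infty<1\}.$$
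By (5) and Lemma A.1(iii),
$$\Phi\mathrm{SD}_r(\mu_S)\le C\Big(\sum_{k\in\partial S}p(k)^r\Big)^{1/r}\Big/p(S).$$
If (2) fails, the right side tends to zero along some sequence of sets. The corresponding measures $\mu_S$ do not converge to $P$. ∎

### D.2 A local bound on the witness

For $r<1$, an $L^r$ quasi-norm can overlook narrow spikes. The next lemma bounds their height by the nearby mass of $\mu$. Let $\mathcal L=(1-a^{-2}\sum_d\partial_d^2)^\ell$, so that $\mathcal LF=\delta_0$.

**Lemma D.1.** *Under Assumption C, for every $z$,*
$$|h(z)|^r\le C\int_{B(z,1)}|h|^r+C\mu(B(z,2))^r.$$

*Proof.* Write $h=h'+u$, where $h'$ is the contribution to (1) of the restriction of $\mu$ to $B(z,2)$. Then $|h'|\le C\mu(B(z,2))$ everywhere. The function $u$ is continuous and solves $\mathcal Lu=0$ in $B(z,2)$ in the sense of distributions. It suffices to show that $|u(z)|^r\le C\int_{B(z,1)}|u|^r$.

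Fix $\chi\in C_c^\infty(B(0,1))$ equal to $1$ near the origin. For $t\in(0,1]$ we have $\mathcal L(\chi(\cdot/t)F)=\delta_0+\vartheta_t$, where $\vartheta_t$ is smooth and supported in $B(0,t)$. Away from the origin $F$ is smooth, and its derivatives grow at most polynomially in $1/|x|$. Hence $|\vartheta_t|\le Ct^{-\gamma}$ for some $\gamma>0$. Convolving with $u$ gives $u(x)=-\vartheta_t*u(x)$ whenever $B(x,t)\subseteq B(z,1)$. Therefore
$$|u(x)|\le Ct^{-\gamma}\int_{B(x,t)}|u|.$$

Let $H=\sup_{x\in B(z,1)}(1-|x-z|)^{\gamma/r}|u(x)|$, which is finite. Take $t=(1-|x-z|)/2$. On $B(x,t)$ we have $|u|\le Ht^{-\gamma/r}$, so
$$|u(x)|\le Ct^{-\gamma/r}H^{1-r}\int_{B(z,1)}|u|^r.$$
Multiplying by $t^{\gamma/r}$ and taking the supremum gives $H^r\le C\int_{B(z,1)}|u|^r$. Since $|u(z)|\le H$, the lemma follows. ∎

For $j\in\mathbb Z^D$, let $E_j=\int_{B(j,\sqrt D+1)}|h|^r$ and $m_j=\mu(B(j,\sqrt D+2))$. Writing $|h|=|h|^{1-r}|h|^r$ and applying the lemma to the first factor gives
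$$\int_{\Box_j}|h|\le C\big(E_j^{1/r}+m_j^{1-r}E_j\big). \tag{9}$$
The balls have bounded overlap, so $\sum_jE_j\le C\|h\|_r^r$.

### D.3 Sufficiency

*A smoothed density ratio.* Set $\lambda=(2b_\infty+1)/r$ and $\psi=e^{-\lambda\langle\cdot\rangle}$. Define
$$U(y)=\int\frac{\psi(x-y)}{p(x)}\,\mu(dx),\qquad g_y(x)=\frac{p(y)\,\psi(x-y)}{p(x)}.$$
Then $p(y)U(y)=\mu(g_y)$ and $p(y)\,\partial_dU(y)=-\mu(\mathcal T_dg_y)$. Also,
$$e^{-\lambda}e^{-(\lambda+b_\infty)|x-y|}\le g_y(x)\le e^{-(\lambda-b_\infty)|x-y|}. \tag{10}$$

By Assumption C, the derivatives of $g_y$ up to order $2\ell$ are bounded by $Cg_y$. Hence $g_y=F*\mathcal Lg_y$, and Fubini's theorem gives $\mu(\mathcal T_dg_y)=\int h_d\,\mathcal Lg_y$. It follows that
$$p(y)|\nabla U(y)|\le C\int e^{-(\lambda-b_\infty)|z-y|}|h(z)|\,dz.$$
Integrate along the edge between lattice neighbors $k\sim k'$ and use (9). This gives $p(k)|U(k)-U(k')|\le X_1+X_2$, where
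$$X_1=C\sum_je^{-(\lambda-b_\infty)|j-k|}E_j^{1/r},\qquad X_2=C\sum_je^{-(\lambda-b_\infty)|j-k|}m_j^{1-r}E_j.$$

*Tempering.* Let $s=p(k)U(k)>0$ and $\Theta(x)=\min(x^r,s^{r-1}x)$. For every $t\ge0$ we have $|s^r-t^r|\le\Theta(|s-t|)$. The function $\Theta$ is increasing and concave with $\Theta(0)=0$, so it is subadditive. Taking $t=p(k)U(k')$ gives
$$p(k)^r|U(k)^r-U(k')^r|\le X_1^r+s^{r-1}X_2.$$

By (10), $m_j\le Cs\,e^{(\lambda+b_\infty)|j-k|}$. Our choice of $\lambda$ ensures that
$$r(\lambda-b_\infty)\ge1\qquad\text{and}\qquad(\lambda-b_\infty)-(1-r)(\lambda+b_\infty)\ge1.$$
So both $X_1^r$ and $s^{r-1}X_2$ are at most $C\sum_je^{-|j-k|}E_j$. Summing over edges,
$$\sum_k\sum_{k'\sim k}p(k)^r|U(k)^r-U(k')^r|\le C\|h\|_r^r. \tag{11}$$

*Isoperimetry.* Let $v(k)=|U(k)^r-U(0)^r|$ and $S_t=\{k:v(k)>t\}$ for $t>0$. These sets omit the origin. Moreover, $k\in\partial S_t$ exactly when $v(k')\le t<v(k)$ for some $k'\sim k$. Apply Minkowski's inequality with exponent $1/r\ge1$ to $v=\int_0^\infty1_{S_t}\,dt$, and then use (2) and (11):
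$$\Big(\sum_kp(k)v(k)^{1/r}\Big)^r\le\int_0^\infty p(S_t)^r\,dt\le C\int_0^\infty\sum_{k\in\partial S_t}p(k)^r\,dt\le C\|h\|_r^r. \tag{12}$$

*Conclusion.* By (10), $U(0)\le1/p(0)$ and $\mu(\Box_k)\le Cp(k)U(k)$. Since $U(k)\le C(U(0)+v(k)^{1/r})$, we obtain
$$\mu(\Box_k)\le CP(\Box_k)+Cp(k)v(k)^{1/r}.$$
Summing over $|k|>R+\sqrt D$ and using (12) proves (3). So $\Phi\mathrm{SD}_r(\mu_n)\to0$ implies tightness, and Lemma A.2 finishes the proof. ∎

### D.4 Proof of Corollary 3.5

A bounded reweighting changes each side of (2) by a bounded factor. For a mixture $p=\sum_i\pi_ip_i$, apply (2) to each $p_i$ and use $\pi_ip_i\le p$.

For a product $p=p_1\otimes p_2$, define the slices $S_j=\{i:(i,j)\in S\}$. The set $T=\{j:0\in S_j\}$ omits $0$. We bound the two kinds of slices separately.

- For $j\notin T$, apply (2) for $p_1$ to $S_j$ and multiply by $p_2(j)$. The sets $\partial S_j\times\{j\}$ are disjoint subsets of $\partial S$, and $\sum_jt_j^{1/r}\le(\sum_jt_j)^{1/r}$. So these slices have total mass at most $C(\sum_{\partial S}p^r)^{1/r}$.
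- The remaining slices have total mass at most $Cp_2(T)$. This obeys the same bound, by (2) for $p_2$ and the inclusion $\{0\}\times\partial T\subseteq\partial S$.

The last claim combines Theorem 3.2(a) with Theorem 3.4(a). ∎

## E Proof of Proposition 3.6: A Lipschitz score is not enough

The idea is that a rapid ripple in the score, paired with a matching ripple in $\mu$, acts after smoothing like a confining drift.

Let $p_0$ be a Student $t$ density and let $y_n=(2^n,0,\dots,0)$. Let $\chi\in C_c^\infty(B(0,2))$ equal $1$ on $B(0,1)$. Put $p\propto p_0e^V$, where
$$V(x)=\sum_{n\ge n_0}\chi\Big(\frac{x-y_n}{n^2}\Big)\Big[\log\frac{p_0(y_n)}{p_0(x)}+\frac1{n^2}\sum_d\sin\big(n(x-y_n)_d\big)\Big].$$
For large $n_0$ the summands have disjoint supports, and $V$ and its first two derivatives are bounded. For $|t|<n^2$, the score is $b_d(y_n+t)=n^{-1}\cos(nt_d)$.

On $\mathbb R$, define $\sigma(t)=\operatorname{sech}(t/2n)$, $\tau(t)=\tanh(t/2n)$ and $\varrho(t)=\sigma(t)(1-\tau(t)\cos nt)$. Then $0\le\varrho\le2\sigma$ and $\int\varrho=2\pi n$. Let $\mu_n$ have density $u_n(y_n+t)=(2\pi n)^{-D}\prod_d\varrho(t_d)$. These densities tend to zero uniformly, so $\mu_n\not\Rightarrow P$.

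Since $\sigma'=-\sigma\tau/2n$, the non-oscillating terms cancel in
$$\frac{\cos nt}{n}\varrho-\varrho'=\Big(\frac\sigma n+(\sigma\tau)'\Big)\cos nt-n\sigma\tau\sin nt-\frac{\sigma\tau}{2n}\cos2nt.$$
Each amplitude on the right is $O(n\sigma)$, as are its first $J$ derivatives.

Let $\bar u(t)=n^{-D}e^{-|t|/4n}$. In $h_d=F*(b_du_n-\partial_du_n)$, replace $b_d(y_n+t)$ by $n^{-1}\cos(nt_d)$. This alters $b_du_n$ only where $|t|\ge n^2$, and there by at most $Ce^{-n/4}\bar u$. In the resulting integral, integrate by parts $J$ times in $t_d$. We obtain
$$|h_d(y_n+\cdot)|\le C(n^{1-J}+e^{-n/4})\,W*\bar u.$$
Lemma A.1(iii) now gives $\|h\|_r^r\le Cn^{r(1-J)+D(1-r)}\to0$. ∎

## F Proofs of Proposition 4.1 and Theorem 4.2

**Proposition 4.1.** For each $z$, the function $\mathcal T_d\Phi(\cdot,z)$ is bounded and has mean zero under $P$. The ergodic theorem gives $\mathbb E|h(z)|\to0$. Moreover,
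$$\mathbb E|h(z)|^r\le(\mathbb E|h(z)|)^r\le C(W*p)(z)^r.$$
The right side is integrable by Lemma A.1(iii), since $\sum_kP(\Box_k)^r\le C\int p^r$. Dominated convergence gives $\mathbb E\|h\|_r^r\to0$.

For independent points, $\mathbb E|h(z)|^r\le(CN^{-1}(W^2*p)(z))^{r/2}$. Lemma A.1(iii), with $(2\kappa,r/2)$ in place of $(\kappa,r)$, then gives $\mathbb E\|h\|_r^r\le CN^{-r/2}$. ∎

**Theorem 4.2.** By Lemma A.1(i),
$$|h(z)|^r\le CN^{-r}\sum_n(1+|b(x_n)|)^rF(x_n-z)^r.$$
By Jensen's inequality, the sum has integral at most $CN\Lambda^r$. Lemma A.1(ii) therefore bounds the importance weights $Y_d=|h_d(Z)|^r/\nu_N(Z)$:
$$0\le Y_d\le\beta:=CN^{1-r}(1+\Delta^r).$$
Let $y_d=\mathbb EY_d=\|h_d\|_r^r$, and let $\bar Y_d$ be the average of the $M$ copies of $Y_d$. Then $\operatorname{Var}Y_d\le\beta y_d\le\beta\Delta^r$. The numbers $\Delta^r$ and $\hat\Delta^r$ are the $\ell^{2/r}$ norms of the vectors $y$ and $\bar Y$.

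**(a)** For $t\in(0,1]$, Bernstein's inequality gives
$$\Pr(|\bar Y_d-y_d|>t\Delta^r)\le2\exp(-Mt^2\Delta^r/3\beta).$$
Outside these $D$ events, $|\hat\Delta^r-\Delta^r|\le D^{r/2}t\Delta^r$. Take $t$ to be a small constant multiple of $\epsilon$.

**(b)** We have $\mathbb E\hat\Delta^r\le\sum_dy_d\le D\Delta^r$, so $\Delta\to0$ implies $\hat\Delta\to0$ in probability. For the converse, choose $d$ with $y_d\ge D^{-r/2}\Delta^r$. The Paley–Zygmund inequality and $M\ge N^{1-r}$ give
$$\Pr\big(\hat\Delta^r\ge y_d/2\big)\ge\frac1{4(1+\beta/(My_d))}\ge\frac1{C(1+\Delta^{-r})}.$$
So $\hat\Delta$ cannot tend to zero in probability along a subsequence on which $\Delta$ is bounded away from zero.

**(c)** Pick $\epsilon>0$ with $\gamma D(1+\epsilon)<1-\epsilon$, and let $k=\lceil n^\epsilon\rceil$. Take the $N=(nk)^D$ grid points $z_n+k^{-1}\{1,\dots,nk\}^D$. Choose $|z_n|\ge n^2$ so large that $|b|\le1$ on the grid and $\|F*(bQ_N)\|_r\le1/n$.

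Write $F(x)=\prod_dF_1(x_d)$. Then $q(z_n+t)=\prod_dq_1(t_d)$, where
$$q_1(t)=\frac1{nk}\sum_{i=1}^{nk}F_1(t-i/k).$$
Both $F_1'$ and $\hat F_1$ decay exponentially. By Poisson summation, $k^{-1}\sum_{i\in\mathbb Z}F_1'(t-i/k)=O(e^{-k/C})$. For $t\in[k,n-k]$, the terms with $i\notin[1,nk]$ contribute $O(e^{-k/C})$ as well. Hence $|\nabla q|\le Ce^{-k/C}$ on the cube $I=z_n+[k,n-k]^D$, and so $\int_I|h|^r\to0$.

Each coordinate of $Z-z_n$, for $Z\sim\nu_N$, has a density at most $Cn^{-1}e^{-\operatorname{dist}(t,[0,n])/C}$. Thus $\nu_N(I^c)\le Ck/n$. Our choice of $\epsilon$ gives $Mk/n\to0$, so with probability tending to one all $M$ features fall in $I$. On that event,
$$\hat\Delta^r\le\frac DM\sum_m\frac{1_I(Z_m)|h(Z_m)|^r}{\nu_N(Z_m)}.$$
The right side has mean $D\int_I|h|^r\to0$, and Markov's inequality completes the proof. ∎
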